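# Online Approximation Schemes for Clustering and Weighted Low-Rank Approximation via Short Programs and Sensitivity Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give online $(1+\varepsilon)$-approximation schemes for $k$-means and weighted low-rank approximation (WLRA) whose running time is linear in the dimension $d$. Earlier schemes either take time exponential in $d$ or incur an additive error linear in the horizon $T$. Our additive error is independent of $d$ and grows as $\log T\log\log T$. The time per round is $2^{\tilde O(k/\varepsilon)}\,d\,T^{o(1)}$ for $k$-means and $2^{\tilde O(\kappa j^3/\varepsilon)}\,d\,T^{o(1)}$ for rank-$j$ WLRA with weight ratio $\kappa$. Both results follow from one theorem on fitting $k$ flats under a norm that changes every round, which also covers $k$-median, robust subspace approximation, and projective clustering. Under the randomized Exponential Time Hypothesis, the dependence on $\varepsilon$ is essentially optimal already for $2$-means. As a consequence, the best dimension-free regret achievable in polynomial time for online $2$-means is $T/(\log T)^{1\pm o(1)}$.

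## 1 Introduction

Clustering and low-rank approximation both summarize high-dimensional data by a simple geometric object: a few centers in one case, a subspace in the other. When data arrive sequentially, the summary must be chosen before the point on which it is evaluated. Its cumulative error is then compared with that of the best summary in hindsight.

We study a problem containing both tasks, which we call *online weighted projective clustering*. On round $t$, the learner chooses a tuple $\mathbf F_t$ of $k$ flats in $\mathbb R^d$, each of dimension at most $j$. The flats are linear subspaces in the linear version and affine subspaces in the affine version. The learner then observes $x_t$ with $\|x_t\|_2\le1$ and a matrix $\mu I\preceq W_t\preceq WI$. It pays $\ell_t(\mathbf F_t)$, where

$$\ell_t(F_1,\dots,F_k)=\min_{l\in[k]}\ \min_{u\in F_l}\ \|W_t^{1/2}(x_t-u)\|_2^{z}$$

and $z\ge1$ is a constant. Write $\kappa=W/\mu$ and $\mathrm{OPT}=\inf_{\mathbf F}\sum_t\ell_t(\mathbf F)$. Online $k$-means is the affine case with $j=0$, $z=2$ and $W_t=I$. Online rank-$j$ WLRA is the linear case with $k=1$ and $z=2$.

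For both problems, a polynomial-time algorithm with regret $\mathrm{poly}(d,\kappa)\sqrt T$ would solve NP-hard problems [CGKR21, GLWZ26]. The natural goal is therefore loss $(1+\varepsilon)\mathrm{OPT}$ plus a sublinear term. Cohen-Addad, Guedj, Kanade and Rom [CGKR21] achieve this for $k$-means in time exponential in $kd$. Gogate, Lu, Woodruff and Zhou [GLWZ26] remove $d$ from the exponent by a random projection, at an additive cost of order $\varepsilon T$. They also give a $(1+\varepsilon)$ guarantee for WLRA in time exponential in $j(d-j)$, and they note that their hardness result leaves constant $\varepsilon$ open. This raises the question we address: is exponential dependence on the dimension necessary for online relative-error approximation?

We show that it is not. In the following comparison, the additive term is the loss in excess of $(1+\varepsilon)\mathrm{OPT}$, weights are diagonal, and $\tilde O$ hides polylogarithmic factors in its argument.

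| Problem | Source | Additive term | Time per round |
|---|---|---|---|
| $k$-means | [CGKR21] | $\tilde O_{k,d,\varepsilon}(\sqrt T)$ | $(\sqrt d\,k^2\varepsilon^{-2}\log T)^{k(d+O(1))}$ |
| $k$-means | [GLWZ26] | $O(\varepsilon T)+O_{k,\varepsilon}(\sqrt T)$ | $O_{k,\varepsilon}(d)$ |
| $k$-means | this paper | $\tilde O(k^2\varepsilon^{-3}\log T)$ | $2^{\tilde O(k/\varepsilon)}\,d\,T^{o(1)}$ |
| WLRA | [GLWZ26] | $\tilde O_{\kappa,\varepsilon}(W\sqrt{jdT})$ | $(\kappa jd/\varepsilon)^{O(j(d-j))}$ |
| WLRA | this paper | $W\,\mathrm{poly}(j\kappa/\varepsilon)\log T\log\log T$ | $2^{\tilde O(\kappa j^3/\varepsilon)}\,d\,T^{o(1)}$ |

There are two obstacles. Relative error requires a resolution that becomes finer as the stream grows, so a fixed grid does not suffice. In addition, each round of WLRA uses its own norm, and a single random projection does not describe all of these norms. We avoid both by discretizing *computations on past data*. Each expert is a short program that reads a few stored examples and outputs a subspace.

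**Paper organization.** Section 2 summarizes the contributions. Section 3 presents the algorithm and the main theorem. Section 4 gives the consequences and the lower bound. The appendices contain related work and all proofs.

## 2 Our Contributions

**An online approximation scheme.** Theorem 3.1 gives a $(1+\varepsilon)$ guarantee for online weighted projective clustering. The learner uses the same number and dimension of flats as the comparator and is charged the true loss. For fixed $k,j,\kappa,\varepsilon$ and diagonal weights, its total running time is $d\,T^{1+o(1)}$.

**Pointwise repair with short programs.** We show that any subspace can be matched within a factor $1+\varepsilon$ on every individual round, up to negligible additive error, except on $O_{j,\kappa,\varepsilon}(\log T)$ rounds that call for a repair. The current subspace always depends on a number of examples independent of $d$ and $T$ (Lemma C.1).

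**Adaptive adversaries.** At the cost of a factor $T$ in running time, the guarantee holds when the stream depends on the learner's earlier plays. The projected $k$-means algorithm of [GLWZ26] can fail in this setting.

**A matching dependence on accuracy.** Under the randomized Exponential Time Hypothesis, the exponent $\tilde O(1/\varepsilon)$ cannot be reduced to $\varepsilon^{-1+\eta}$ for any $\eta>0$ (Theorem 4.4). Together with the algorithm, this determines the dimension-free polynomial-time regret of online $2$-means up to a factor $(\log T)^{o(1)}$.

## 3 Online Weighted Projective Clustering

After dividing the weights by $W$, we may assume $\kappa^{-1}I\preceq W_t\preceq I$. In the linear version, set $r=j\ge1$. In the affine version, set $r=j+1$ and append to each point a coordinate of value $H=24\kappa^2T$ and weight $1$. From now on, $(x_t,W_t)$ denotes the modified example, so $\|x_t\|_2\le R:=H+1$. The symbol $\ell_t$ continues to denote the loss before this coordinate was appended.

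For linear subspaces $G,G_1,\dots,G_k$ of dimension at most $r$, define

$$\delta_t(G)=\min_{u\in G}\|W_t^{1/2}(x_t-u)\|_2,\qquad \hat\ell_t(G_1,\dots,G_k)=\min_l\delta_t(G_l)^z .$$

Lemma B.1 converts any such tuple $\mathbf G$ into a legal play $\mathbf G^\downarrow$. Its loss is at most $B:=(3\sqrt\kappa)^z$ and exceeds $\hat\ell_t(\mathbf G)$ by at most $zB/T$.

### 3.1 Experts Given by Short Programs

Set $\alpha=\varepsilon/(20z)$. Let $s$ be the least positive integer satisfying

$$\alpha s/2>8\kappa r^2+2\kappa r\log(1+s). \tag{1}$$

Then $s=O(\kappa r^2\varepsilon^{-1}\log(4\kappa r/\varepsilon))$. Let $\mathcal D$ be the set of powers of two in $[1/T,2R]$. Let $\mathcal G$ be the set of multiples of $\alpha/(3s(r+1))$ in $[-4r\sqrt\kappa,4r\sqrt\kappa]$.

A *program* over a set $S$ of past rounds has two parts.

1. It lists $q\le r$ *anchors* $(i,\rho)\in S\times\mathcal D$. Let $Y$ be the matrix with columns $x_i/\rho$. Initialize $\Delta=0$, of the same shape as $Y$, and $A=8rI_q$.
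2. It lists at most $s$ *corrections*. A correction specifies a round $t\in S$, a vector $c\in\mathcal G^q$, and a vector $\xi\in\operatorname{span}(Y,x_t)$ whose coordinates in the Gram–Schmidt basis of this span lie in $\mathcal G$. It performs

$$A\leftarrow A+cc^\top/\kappa,\qquad\text{then}\qquad \Delta\leftarrow\Delta+W_t(\xi-\Delta c)\,c^\top A^{-1}. \tag{2}$$

The program outputs the column span of $Y+\Delta$. The empty program outputs $\{0\}$. An *expert* is a $k$-tuple of programs. If $|S|\le n$, the number of experts is at most

$$M=\Big[(1+n|\mathcal D|)^r\,\big(1+n|\mathcal G|^{2r+1}\big)^s\Big]^k. \tag{3}$$

### 3.2 Sampling the Stored Examples

Storing every round in $S$ would give $T^{\Theta(ks)}$ experts. We instead compute *online sensitivities* $\sigma_t$, which satisfy

$$\hat\ell_t(\mathbf G)\le\sigma_t\Big(1+\sum_{i\le t}\hat\ell_i(\mathbf G)\Big)\qquad\text{for all $t$ and all $\mathbf G$}. \tag{4}$$

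Lemma D.2 does this with $\sum_t\sigma_t$ polylogarithmic in $T$ and independent of $d$. The oversampling factor $N$ and the capacity $n$ below are also polylogarithmic in $T$. They are specified in Appendix B.

> **Algorithm 1: Multiplicative weights over short programs**
>
> Set $S=\emptyset$ and give weight $1$ to the tuple of empty programs. For $t=1,\dots,T$:
>
> 1. Draw an expert with probability proportional to its weight. Play $\mathbf G^\downarrow$, where $\mathbf G$ is its output.
> 2. Observe the example. Multiply the weight of every expert, with output $\mathbf G$, by $\exp(-\alpha\,\ell_t(\mathbf G^\downarrow)/B)$.
> 3. Compute $\sigma_t$, and sample round $t$ with probability $\pi_t=\min\{1,N\sigma_t\}$.
> 4. If $t$ is sampled and $|S|<n$, add $t$ to $S$ and create the new experts with weight $0$. Then add $Z/(nM)$ to every weight, where $Z$ is the current total weight.

### 3.3 Analysis

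The proof constructs a sequence of experts using knowledge of the comparator. We divide each point by its distance to the comparator, rounded to a power of two. A maximum-volume set of these normalized points supplies the anchors. In anchor coordinates, relative error becomes additive error in a bounded least-squares problem, and fewer than $s$ corrections suffice. The anchors change only logarithmically many times, and each change discards all earlier corrections. This keeps the programs short.

A needed repair can be made only if its round is sampled. Since there are few repairs, the rounds on which a repair is missed have small total sensitivity. Inequality (4) then bounds their total loss by a small fraction of $\mathrm{OPT}+1$. Finally, multiplicative weights competes with the resulting sequence of experts.

**Theorem 3.1.** *Let $0<\varepsilon\le1$ and $T\ge16$. Put*

$$p=\begin{cases}k\,\kappa\,\varepsilon^{-1}\log(4\kappa/\varepsilon)&\text{if }r=1,\\[2pt] k^2r^3\kappa\,\varepsilon^{-1}\log(4\kappa r/\varepsilon)&\text{if }r\ge2.\end{cases}$$

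*On every oblivious stream, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\ell_t(\mathbf F_t)\le(1+\varepsilon)\,\mathrm{OPT}+O\!\Big((\kappa W)^{z/2}\,\varepsilon^{-1}p^2\log(pT)\log(p\log T)\Big).$$

*For diagonal weights, its time per round is*

$$d\,(p\log T)^{O(p)}\le p^{O(p)}\,d\,T^{o(1)}.$$

*For general weight matrices, the factor $d$ becomes $d^2$. The implicit constants depend only on $z$.*

**Dependence on the stream.** Suppose the adversary sees all earlier plays, but not the current one. On round $t$, run a fresh copy of Algorithm 1 on the first $t-1$ examples and use its next play. The conditional expected loss is then a deterministic function of the first $t$ examples. Theorem 3.1 bounds the sum of these functions for every sequence, and hence for the realized one. The same guarantee follows with $\mathbb E\,\mathrm{OPT}$ in place of $\mathrm{OPT}$. This is the standard resampling argument of [CL06, Section 4.1].

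**Computational model.** As in [GLWZ26], running times count exact-real operations. For rational inputs, one can use rational Gram–Schmidt vectors with lengths in $[1/2,1]$ and double the range of $\mathcal G$. All output subspaces then have polynomial bit length, and the losses and weights need only inverse-polynomial relative accuracy. Counting bit operations therefore costs a factor polynomial in $d$, $p$, $\log T$ and the bit length of an example.

## 4 Online $k$-Means and Weighted Low-Rank Approximation

The first two corollaries are special cases of Theorem 3.1.

**Corollary 4.1.** *Online $k$-means and online Euclidean $k$-median admit expected loss $(1+\varepsilon)\mathrm{OPT}+\tilde O(k^2\varepsilon^{-3}\log T)$ in time $2^{\tilde O(k/\varepsilon)}\,d\,T^{o(1)}$ per round.*

The factor $2^{\tilde O(k/\varepsilon)}$ is the same as in the offline $k$-means scheme of [FMS07].

**Corollary 4.2.** *Online rank-$j$ WLRA with diagonal weights admits expected loss $(1+\varepsilon)\mathrm{OPT}+W\,\mathrm{poly}(j\kappa/\varepsilon)\log T\log\log T$ in time $2^{\tilde O(\kappa j^3/\varepsilon)}\,d\,T^{o(1)}$ per round.*

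Thus the barrier of [GLWZ26] does not extend to constant $\varepsilon$ when the rank and the weight ratio are bounded.

We can also let $\varepsilon$ decrease with the horizon. For $\varepsilon=(\log\log T)^3/\log T$, we have $p\log(p\log T)=o(\log T)$. Since $\mathrm{OPT}\le W^{z/2}T$, this gives sublinear regret against the exact comparator.

**Corollary 4.3.** *For fixed $k,j,\kappa,z$ and diagonal weights, expected regret $O(W^{z/2}\,T(\log\log T)^3/\log T)$ is achievable in total time $d\,T^{1+o(1)}$. The regret bound is independent of $d$.*

Both the dependence on $\varepsilon$ and this regret rate are nearly optimal.

**Theorem 4.4.** *Assume the randomized Exponential Time Hypothesis, and fix $\eta,\gamma\in(0,1)$. No randomized online $2$-means algorithm, with time measured in bit operations, has either of the following guarantees.*

1. *For every $\varepsilon$, expected loss $(1+\varepsilon)\mathrm{OPT}+f(\varepsilon)\,\mathrm{poly}(d)\,T^{1-\gamma}$ in time $f(\varepsilon)\,\mathrm{poly}(d,T)$, where $f(\varepsilon)=2^{O(\varepsilon^{-1+\eta})}$.*
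2. *Expected regret $O(T/\log^{1+\eta}T)$, uniformly in $d$, in time $\mathrm{poly}(d,T)$.*

We do not know the optimal powers of $k$, $j$ and $\kappa$ in the exponent. Also, the approximation schemes of [GLWZ26] use a number of experts independent of $T$, while ours grows polylogarithmically. Removing this factor remains open.

## Appendix A. Related Work

**Online clustering and subspace learning.** The closest results are [CGKR21] and [GLWZ26]. The first already combines an incremental coreset with a growing class of experts, which are cells of an ambient grid. The second introduces online WLRA and uses experts that maintain centers or subspaces by convex updates. Unweighted online PCA has efficient algorithms because its loss is linear in the projector [WK08, NKW16]. Small-loss bounds are also known when the input arrives in random order [SY26]. We make no assumption on the order.

**Offline approximation schemes.** Schemes polynomial in the dimension are known for $k$-means [FMS07] and unweighted projective clustering [DRVW06]. WLRA is NP-hard at rank one [GG11] and has approximation schemes when the weight matrix has low rank [RSW16]. Building a solution from a few violated examples goes back to [BHI02, HV02]. It also underlies the scatter-dimension framework of [ABB+23], which samples violated points. Lemma C.1 is a result of this type for subspaces under varying norms.

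**Sensitivity sampling.** Sensitivities were introduced in [LS10], and online versions appear in [BDM+20, WY23]. Appendix D adapts two offline ideas: recursive coresets indexed by distance scales [EV05, TWZ+22], and bounding sensitivities by peeling off such coresets [VX12].

**Online learning with experts.** Converting a mistake bound into a family of experts is due to [BPS09]. Our anchors form a barycentric spanner [AK04]. The correction (2) is a matrix form of the online Newton step [HAK07], and Step 4 of Algorithm 1 is a variant of fixed share [HW98].

## Appendix B. Preliminaries

**Notation and parameters.** Write $\|\cdot\|$ for the Euclidean norm and $\|v\|_t=\|W_t^{1/2}v\|$. Thus $\|v\|_t\le\|v\|\le\sqrt\kappa\|v\|_t$. The symbol $\operatorname{dist}$ denotes Euclidean distance, and the distance to a tuple is the distance to its union. For $0\le h\le R$, the *scale* $\operatorname{sc}(h)\in\mathcal D$ is the least power of two that is at least $\max\{h,1/T\}$.

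Let $\mathfrak S$ be the bound on $\sum_t\sigma_t$ from Lemma D.2. Set

$$m=ks\Big(1+\big\lceil r\log_2(4r\sqrt\kappa RT/\alpha)\big\rceil\Big),\qquad \Lambda=(8s^2)^z,$$

$$N=8\Lambda(m+\log T)/\alpha,\qquad n=\lceil3N\mathfrak S\rceil .$$

**Decoding.** In the linear version, let $G^\downarrow=G$. In the affine version, let $G^\downarrow$ be the slice $\{u:(u,H)\in G\}$ if this slice contains a point of norm at most $2\sqrt\kappa$, and let $G^\downarrow=\{0\}$ otherwise. In either case $G^\downarrow$ has dimension at most $j$. Tuples are decoded componentwise.

**Lemma B.1.** *For every legal tuple $\mathbf F$, there is a tuple $\mathbf G$ with $\hat\ell_t(\mathbf G)\le\ell_t(\mathbf F)$ for all $t$. Conversely, every $\mathbf G$ satisfies*

$$\ell_t(\mathbf G^\downarrow)\le\min\{B,\ \hat\ell_t(\mathbf G)+zB/T\}.$$

*Proof.* The linear case is immediate. In the affine case, the first claim follows by taking $G_l=\operatorname{span}\{(u,H):u\in F_l\}$.

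For the second claim, let $x$ be the original point. If the slice of $G$ has no point of norm at most $2\sqrt\kappa$, its weighted distance from $x$ is at least $1$. Replacing it by $\{0\}$ therefore cannot increase that distance. In all cases, the weighted distance from $x$ to $G^\downarrow$ is at most $3\sqrt\kappa$.

It remains to treat the case $\delta_t(G)\le3\sqrt\kappa$. Let $(u,h)\in G$ attain $\delta_t(G)$. Then $|h-H|\le3\sqrt\kappa\le H/2$ and $\|u\|\le4\kappa$. The point $uH/h$ lies in the slice and is within $24\kappa^{3/2}/H\le1/T$ of $u$. Hence the weighted distance from $x$ to $G^\downarrow$ is at most $\delta_t(G)+1/T$. The function $a\mapsto a^z$ is $zB$-Lipschitz on $[0,3\sqrt\kappa]$, which gives the claim. ∎

## Appendix C. Pointwise Repair of a Single Subspace

The procedure in this appendix is used only in the analysis. It knows a subspace $G^\star$ of dimension at most $r$. For each round $t$ presented to it, let $u_t\in G^\star$ attain $\delta_t(G^\star)$, and define

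$$\theta_t=\max\{\delta_t(G^\star),1/T\},\quad \rho_t=\operatorname{sc}(\theta_t),\quad y_t=x_t/\rho_t,\quad v_t=u_t/\rho_t,\quad e_t=y_t-v_t .$$

These quantities satisfy

$$\tfrac12<\theta_t/\rho_t\le1,\qquad \|e_t\|_t\le\theta_t/\rho_t,\qquad \|e_t\|\le\sqrt\kappa,\qquad\|v_t\|\le2\sqrt\kappa RT .$$

**State.** The procedure keeps a finite set $\mathcal K\subset G^\star$. Initially, $\mathcal K$ is an orthonormal basis of $G^\star$ multiplied by $\alpha/(2r)$. We call these vectors *dummies*. Let $\mathcal B\subseteq\mathcal K$ be a basis of $G^\star$ of maximum volume. By Cramer's rule, every vector of $\mathcal K$ has coefficients in $[-1,1]$ in this basis.

The non-dummy members of $\mathcal B$ will be vectors $v_i$ for $i$ in a set $I$ of rounds. Let $Y=[y_i]_{i\in I}$. The procedure also keeps $\Delta$ and $A$ as in Section 3.1. Its current subspace $G$ is the column span of $Y+\Delta$.

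**Faults and repairs.** There are two kinds of fault.

- Round $t$ is a *basis fault* if some coefficient of $v_t$ in $\mathcal B$ exceeds $2$ in absolute value. To repair it, add $v_t$ to $\mathcal K$, recompute $\mathcal B$, and reset $\Delta=0$ and $A=8rI_{|I|}$.
- Round $t$ is a *distance fault* if it is not a basis fault and $\delta_t(G)>(1+8\alpha)\theta_t$. To repair it, let $c^\circ\in[-2,2]^I$ be the coefficients of $v_t$ on the non-dummy basis vectors, and let $\xi^\circ=y_t-Yc^\circ$. Round the entries of $c^\circ$ and the Gram–Schmidt coordinates of $\xi^\circ$ toward zero onto $\mathcal G$. Apply (2) with the rounded vectors $c$ and $\xi$.

The state changes only when a fault is repaired.

**Lemma C.1.** *Present any sequence of rounds, and repair an arbitrary subset of the faults as they occur. Then:*

1. *There are at most $m/k$ repairs.*
2. *At all times, $G$ is the output of a program over the rounds repaired so far.*
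3. *If round $i$ is not a fault, or is repaired, then $\delta_i(G)\le8s^2\theta_i$ at all later times.*

*Proof.* **Basis faults.** Repairing a basis fault at least doubles the volume of $\mathcal B$, because $v_t$ can replace the basis vector on which it has a large coefficient. The dummies are orthogonal and have length $\alpha/(2r)$, and every vector of $\mathcal K$ has length at most $2\sqrt\kappa RT$. There are therefore at most $r\log_2(4r\sqrt\kappa RT/\alpha)$ such repairs.

**Distance faults.** Fix a period during which $\mathcal B$ does not change. Put

$$\Delta^\star=[v_i-y_i]_{i\in I},\qquad E=\Delta-\Delta^\star,\qquad\Psi=\operatorname{tr}(EAE^\top).$$

Then $\|\Delta^\star\|_F^2\le\kappa r\le s$, and initially $\Psi\le8\kappa r^2$. We prove by induction that, after $\nu\le s$ repairs in this period,

$$\Psi+\nu\alpha/2\le8\kappa r^2+2\kappa r\log(1+\nu). \tag{5}$$

Whenever (5) holds, (1) gives $\Psi\le s$. Since $A\succeq I$, we then have

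$$\|E\|_F\le\sqrt s,\qquad\|\Delta\|_F\le2\sqrt s. \tag{6}$$

Consider the next repair, on round $t$, and write $\theta=\theta_t/\rho_t$. We have $v_t=(Y+\Delta^\star)c^\circ+w$, where the contribution $w$ of the dummies satisfies $\|w\|\le\alpha$. Therefore

$$\xi^\circ-\Delta^\star c^\circ=e_t+w,\qquad \xi^\circ-\Delta c^\circ=y_t-(Y+\Delta)c^\circ .$$

The first vector has $\|\cdot\|_t$-norm at most $\theta+\alpha$. The second has $\|\cdot\|_t$-norm at least $\delta_t(G)/\rho_t$, which exceeds $\theta+4\alpha$.

The first identity also gives $\|\xi^\circ\|\le\sqrt\kappa+\alpha+2r\sqrt\kappa\le4r\sqrt\kappa$. Thus all coordinates being rounded lie in the range of $\mathcal G$, and rounding moves each of $c^\circ,\xi^\circ$ by at most $\alpha/(3s)$. By (6), it changes each of the two weighted norms by at most $\alpha$. With $\bar b=\theta+2\alpha$, we obtain

$$b:=\|\xi-\Delta^\star c\|_t\le\bar b,\qquad a:=\|\xi-\Delta c\|_t\ge\bar b+\alpha .$$

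Since $1/2\le\bar b\le1.1$, it follows that $a^2\ge\bar b^2+\alpha$ and $\bar b^2\le2$.

Let $g=W_t(\xi-\Delta c)$, $A'=A+cc^\top/\kappa$ and $\tau=c^\top A'^{-1}c$. Then $\|g\|^2\le a^2$ and $\tau\le\|c\|^2/(8r)\le1/2$. The update replaces $E$ by $E+gc^\top A'^{-1}$, so the new potential is

$$\Psi'=\Psi+\|Ec\|^2/\kappa+2g^\top Ec+\tau\|g\|^2 .$$

Expanding $\xi-\Delta^\star c=(\xi-\Delta c)+Ec$ gives

$$b^2=a^2+2g^\top Ec+\|Ec\|_t^2\ \ge\ a^2+2g^\top Ec+\|Ec\|^2/\kappa .$$

Combining the last two displays,

$$\Psi'-\Psi\le b^2-(1-\tau)a^2\le\bar b^2-(1-\tau)(\bar b^2+\alpha)\le2\tau-\alpha/2 .$$

By the matrix determinant lemma, $\tau/\kappa=1-\det A/\det A'\le\log(\det A'/\det A)$. After $\nu$ repairs, $A\preceq8r(1+\nu)I$. The values of $\tau$ therefore sum to at most $\kappa r\log(1+\nu)$. Summing the potential changes proves (5).

Since $\Psi\ge0$, inequalities (1) and (5) exclude $\nu=s$. Each period thus has fewer than $s$ distance repairs, which proves part 1. Part 2 follows by listing the anchors $(i,\rho_i)$ for $i\in I$ and the corrections made in the current period.

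**Earlier rounds.** Let $i$ be as in part 3. Immediately after round $i$, the vector $v_i$ has coefficients in $[-2,2]$ in a basis contained in $\mathcal K$. Since $\mathcal K$ only grows, $v_i$ has coefficients in $[-2r,2r]$ in every later basis $\mathcal B$. At any later time we can therefore write

$$v_i=(Y+\Delta^\star)c+w,\qquad\|c\|\le2r^{3/2},\qquad\|w\|\le r\alpha .$$

Then $y_i-(Y+\Delta)c=e_i+w-Ec$. By (6) and $r\le s$, its $\|\cdot\|_i$-norm is at most $1+r+2r^{3/2}\sqrt s\le4s^2$. Multiplying by $\rho_i<2\theta_i$ proves part 3. ∎

## Appendix D. Online Sensitivities

A *filter* stores a set of points. When queried with $x$, it either accepts or rejects. A query does not change the filter, and an accepted point may then be stored.

**Lemma D.1.** *There is a deterministic filter that stores at most $Q$ points, where*

$$Q=(k+1)|\mathcal D|^2\ \text{ if } r=1,\qquad Q=(2k|\mathcal D|)^{kr+1}\ \text{ if } r\ge2 .$$

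*A query takes time $O(Qkr^2d)$. If $x$ is rejected, then the filter is nonempty and every $k$-tuple $\mathbf G$ of subspaces of dimension at most $r$ satisfies*

$$\operatorname{dist}(x,\mathbf G)\le12^r(D+1/T),\qquad D:=\max_{y\text{ stored}}\operatorname{dist}(y,\mathbf G).$$

*Proof.* **The case $r=1$.** Keep a list of capacity $k+1$ for each pair $(\rho_0,\rho)\in\mathcal D^2$. A query $x$ examines the lists with $\rho_0=\operatorname{sc}(\|x\|)$. It is accepted into the list $(\rho_0,\rho)$ if that list is not full and $\operatorname{dist}(x,\operatorname{span}y)>\rho$ for all its members $y$.

Suppose $x$ is rejected. The bound is immediate if $\|x\|\le2/T$. Otherwise, $x$ and all points in the examined lists have norms within a factor of two of one another. The list with the largest $\rho$ holds at most one point, so some list is not full. Take the least $\rho$ for which this holds. That list contains $y$ with $\operatorname{dist}(x,\operatorname{span}y)\le\rho$. Hence $\operatorname{dist}(x,\mathbf G)\le2D+\rho$.

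If $\rho$ is the least scale, then $\rho<2/T$. Otherwise the list for $\rho/2$ is full. Two of its points, say $y$ and a later point $y'$, are within $D$ of a common line through the origin. Subadditivity of the sine of the angle between lines gives

$$\rho/2<\operatorname{dist}(y',\operatorname{span}y)\le\|y'\|\big(D/\|y\|+D/\|y'\|\big)\le3D .$$

In both cases, $\operatorname{dist}(x,\mathbf G)\le8D+2/T$.

**The case $r\ge2$.** The filter is a forest with one root for each scale. Each node has room for one point and carries $k$ sequences $Z_1,\dots,Z_k$, each of at most $r$ points. The sequences are empty at the roots. A node storing $y$ has a child $(l,\rho)$ for every $\rho\in\mathcal D$ and every $l$ with $|Z_l|<r$. That child inherits the sequences, with $y$ appended to $Z_l$. The depth is at most $kr$, so there are at most $Q$ nodes.

A query $x$ visits the root $\operatorname{sc}(\|x\|)$. From a visited node storing $y$, it visits the child

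$$\big(l,\ \operatorname{sc}(\operatorname{dist}(x,\operatorname{span}(Z_l,y)))\big)$$

for every $l$ with $|Z_l|<r$. It is accepted if it visits an empty node, where it may be stored.

Suppose $x$ is rejected, and fix $\mathbf G$. Descend through the nodes visited by $x$. At each node, choose the index $l$ of a subspace nearest to the stored point. The descent stops when the chosen sequence already has length $r$. Together with the last stored point, this yields points $a_1,\dots,a_{r+1}$ within distance $D$ of one subspace $G_l$.

Let $V_i=\operatorname{span}(a_1,\dots,a_i)$, with $V_0=\{0\}$. Write $w^{(i)}$ for the component of $w$ orthogonal to $V_i$, and let $h_{i+1}=\|a_{i+1}^{(i)}\|$. The points $a_{i+1},\dots,a_{r+1},x$ all visited the same child when $a_i$ was appended, or the same root when $i=0$. Each such point $w$ therefore satisfies

$$\|w^{(i)}\|\le2\max\{h_{i+1},1/T\},\qquad0\le i\le r .$$

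In particular, if $h_{i+1}\ge1/T$, then $w^{(i+1)}=w^{(i)}-\lambda a_{i+1}^{(i)}$ for some $|\lambda|\le2$.

Let $P$ be the orthogonal projector onto $G_l^\perp$. Suppose $i\le r$ and $h_1,\dots,h_i\ge1/T$. Induction on $i$ gives $\|Pa_b^{(i)}\|\le3^iD$ for all $b>i$, and $\|P(x-x^{(i)})\|\le3^iD$. Thus

$$\operatorname{dist}(x,G_l)\le3^iD+2\max\{h_{i+1},1/T\}. \tag{7}$$

If some $h_{i+1}$ is less than $1/T$, apply (7) at the first such index. Otherwise, the $r+1$ vectors $a_{i+1}^{(i)}/h_{i+1}$ are orthonormal. Since $\dim G_l\le r$, their images under $P$ have squared norms summing to at least $1$. Some $i$ therefore has $h_{i+1}\le\sqrt{r+1}\,3^iD$. Applying (7) and $3^r(1+2\sqrt{r+1})\le12^r$ completes the proof. ∎

**Lemma D.2.** *Let $\Gamma=(2\sqrt\kappa\,12^r)^z$ and $\mathfrak S=4\Gamma Q(1+\lceil\log_2T\rceil)$. There is a randomized online procedure, taking time $O(Qkr^2d\log^2T)$ per round, whose outputs always satisfy $\sum_t\sigma_t\le\mathfrak S$ and satisfy (4) with probability at least $1-1/T$.*

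*Proof.* Let $h_{\max}=\lceil\log_2T\rceil$, and use $2^{h_{\max}}$ filters, allocated as needed. On round $t$, consider the levels $h=0,1,\dots$ in order. At a level $h<h_{\max}$, query $\lceil2\log_2T\rceil$ independent uniformly random filters among the first $2^h$. At level $h_{\max}$, query an empty filter, which exists because fewer than $T$ points have been stored. At the first acceptance, store $x_t$ once in that filter and output $\sigma_t=4\Gamma2^{-h}$.

Points stopping at level $h$ are stored in the first $2^h$ filters, so there are at most $2^hQ$ of them. This proves the bound on the sum.

Call a level *open* if more than half of its filters would accept $x_t$. The procedure passes the first open level with probability at most $T^{-2}$. Hence, with probability at least $1-1/T$, it never passes an open level on any round. Assume this event.

If round $t$ stops at level $0$, then $\sigma_t\ge1$ and (4) is trivial. If it stops at level $h\ge1$, then $x_t$ is rejected by $\nu\ge2^{h-2}$ filters, where $\nu\le T$. Fix $\mathbf G$. By Lemma D.1, each rejecting filter contains an earlier round $i$ with

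$$\hat\ell_t(\mathbf G)\le\Gamma\big(\hat\ell_i(\mathbf G)+1/T\big).$$

These rounds are distinct. Averaging the $\nu$ inequalities gives $\hat\ell_t(\mathbf G)\le(\Gamma/\nu)\big(1+\sum_{i<t}\hat\ell_i(\mathbf G)\big)$, which implies (4). ∎

## Appendix E. Proof of Theorem 3.1

Fix a legal comparator with cumulative loss $L$. By Lemma B.1, there is a tuple $\mathbf G^\star$ with $\sum_t\hat\ell_t(\mathbf G^\star)\le L$.

### E.1 A good sequence of experts

**Lemma E.1.** *With probability at least $1-3/T$, there is a sequence of experts, each available on its round, whose outputs $\mathbf G_1,\dots,\mathbf G_T$ satisfy*

$$\sum_t\ell_t(\mathbf G_t^\downarrow)\le\big((1+8\alpha)^z+\alpha\big)(L+1)+(m+z)B .$$

*The sequence starts with the empty programs. It changes at most $m$ times, and only immediately after an insertion into $S$.*

*Proof.* Run one copy of the procedure of Appendix C for each $G_l^\star$. Present round $t$ to a copy minimizing $\delta_t(G_l^\star)$, and let $\theta_t$ be the value defined by that copy. Then $\sum_t\theta_t^z\le L+1$. Repair a fault exactly when its round is sampled. Let $\mathbf G_t$ be the tuple of current subspaces before round $t$. By Lemma C.1, there are at most $m$ sampled faults.

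We use three events, each of probability at least $1-1/T$. The first is (4). For the other two, condition on the randomness of Lemma D.2, which fixes all the probabilities $\pi_t$. Let $X_t$ indicate that round $t$ is sampled.

The second event is $\sum_tX_t\le n$. Its probability bound follows from Markov's inequality, since $\mathbb E\exp(\sum_tX_t)\le e^{2N\mathfrak S}$ and $N\mathfrak S\ge\log T$. On this event every sampled round enters $S$. By Lemma C.1, $\mathbf G_t$ is then the output of an available expert.

The third event is

$$\sum_{t\text{ a fault}}\pi_t\le2(m+\log T). \tag{8}$$

Whether round $t$ is a fault is determined by $X_1,\dots,X_{t-1}$. Also, $\mathbb Ee^{-X_t}\le e^{-\pi_t/2}$. It follows that

$$\mathbb E\exp\Big(\sum_{t\text{ a fault}}(\pi_t/2-X_t)\Big)\le1 .$$

Since at most $m$ faults are sampled, Markov's inequality gives (8) with the required probability.

Assume all three events, and let $U$ be the set of unsampled faults. Every $t\in U$ has $\pi_t<1$, and hence $\pi_t=N\sigma_t$. By (8),

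$$\sum_{t\in U}\sigma_t\le\frac{2(m+\log T)}N=\frac{\alpha}{4\Lambda}\le\frac12 .$$

Fix $t\in U$, and put $C_t=1+\sum_{i\le t}\hat\ell_i(\mathbf G_t)$. For $i\le t$ outside $U$, part 3 of Lemma C.1 gives $\hat\ell_i(\mathbf G_t)\le\Lambda\theta_i^z$. For $i\le t$ in $U$, inequality (4) gives $\hat\ell_i(\mathbf G_t)\le\sigma_iC_t$. Therefore

$$C_t\le1+\Lambda(L+1)+C_t/2,$$

so $C_t\le4\Lambda(L+1)$. Applying (4) once more,

$$\sum_{t\in U}\hat\ell_t(\mathbf G_t)\le\sum_{t\in U}\sigma_tC_t\le\alpha(L+1).$$

On a round that is not a fault, $\hat\ell_t(\mathbf G_t)\le(1+8\alpha)^z\theta_t^z$. On each sampled fault, the decoded loss is at most $B$. Decoding adds at most $zB$ in total over the other rounds. Summing these contributions proves the lemma. ∎

### E.2 Putting the components together

**Loss.** Let $\bar\ell_t$ be the weighted average loss of the experts on round $t$. The learner's expected loss on this round is $\mathbb E\bar\ell_t$.

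By convexity, Step 2 multiplies the total weight by at most $\exp(-(1-e^{-\alpha})\bar\ell_t/B)$. Step 4 multiplies it by at most $1+1/n$, and does so at most $n$ times. Using $1-e^{-\alpha}\ge\alpha/(1+\alpha)$, the final total weight is at most

$$\exp\Big(1-\frac{\alpha}{(1+\alpha)B}\sum_t\bar\ell_t\Big).$$

Now follow the sequence in Lemma E.1. At each change, Step 4 gives the new expert at least a $1/(nM)$ fraction of the old expert's weight. The final total weight is therefore at least

$$(nM)^{-m}\exp\Big(-\frac\alpha B\sum_t\ell_t(\mathbf G_t^\downarrow)\Big).$$

Comparing the two bounds yields

$$\sum_t\bar\ell_t\le(1+\alpha)\Big(\sum_t\ell_t(\mathbf G_t^\downarrow)+\frac B\alpha\big(1+m\log(nM)\big)\Big).$$

The failure event of Lemma E.1 contributes at most $3B$ to the expectation. Moreover,

$$(1+\alpha)\big((1+8\alpha)^z+\alpha\big)\le e^{10z\alpha}=e^{\varepsilon/2}\le1+\varepsilon .$$

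Taking the infimum over comparators, we obtain

$$\mathbb E\sum_t\ell_t(\mathbf F_t)\le(1+\varepsilon)\mathrm{OPT}+O\big(B\varepsilon^{-1}m\log(nM)\big). \tag{9}$$

**Parameter sizes.** Write $\lambda=\log(p\log T)$. We have $m=O(p\log(pT))$, and each of $\log|\mathcal D|$, $\log|\mathcal G|$ and $\log N$ is $O(\lambda)$. Lemmas D.1 and D.2 give $\log n=O(\lambda)$ when $r=1$, and $\log n=O(kr\lambda)$ otherwise. In both cases, (3) gives

$$\log M=O\big(ks(\log n+r\lambda)\big)=O(p\lambda).$$

Substituting into (9) and restoring the factor $W^{z/2}$ proves the loss bound.

**Running time.** Executing one program, decoding its output and evaluating its loss take $d\,\mathrm{poly}(r,s)$ operations for diagonal weights. For dense weights they take $d^2\mathrm{poly}(r,s)$. There are at most $M=(p\log T)^{O(p)}$ experts, and the cost of Lemma D.2 is within the same bound.

Finally, if $\log T\le p^2$, then $(\log T)^{O(p)}=p^{O(p)}$. Otherwise it is at most $\exp(O(\sqrt{\log T}\log\log T))=T^{o(1)}$. ∎

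## Appendix F. Lower Bound

We use the randomized Exponential Time Hypothesis in the following standard form: no bounded-error algorithm decides 3SAT with $\nu$ clauses in time $2^{o(\nu)}$. Notation in this appendix is independent of the algorithm's parameters.

**Theorem F.1** ([Din07]; stated in this form in [CD10, Theorem 2]). *A polynomial-time reduction maps a 3SAT formula with $\nu$ clauses to a regular constraint graph with $O(\nu\,\mathrm{polylog}\,\nu)$ vertices, constant degree and constant alphabet. If the formula is satisfiable, so is the graph. Otherwise, every labeling violates a constant fraction of the edges.*

**Lemma F.2.** *There is a constant $c\in(0,1)$ with the following property. From a formula with $\nu$ clauses, one can compute in polynomial time a rational number $\Phi_0$ and $2d$ rational points in the unit ball of $\mathbb R^d$, where $d=O(\nu\,\mathrm{polylog}\,\nu)$. The optimal $2$-means cost equals $\Phi_0$ if the formula is satisfiable, and is at least $\Phi_0+c$ otherwise.*

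*Proof.* In the graph of Theorem F.1, introduce a $0/1$ variable for every vertex and label, and for every edge and allowed label pair. Require the variables at each vertex to sum to one. Require the marginals of the variables at each edge to equal the variables at its endpoints. If all equations at an edge and its endpoints hold, the encoded labels satisfy that edge.

Changing to $\pm1$ variables gives an integer system $Ay=b$ in $n=O(\nu\,\mathrm{polylog}\,\nu)$ variables. Bounded degree and alphabet give $\|A\|_{\mathrm{op}}=O(1)$ and $\|b\|=O(\sqrt n)$. In the satisfiable case, the system has a solution in $\{\pm1\}^n$. Otherwise every sign vector violates $\Omega(n)$ equations, so $\|Ay-b\|=\Omega(\sqrt n)$.

Let $d=2n$, and let $\Pi$ be the orthogonal projector onto

$$V=\{(y,\tau\mathbf 1_n):y\in\mathbb R^n,\ \tau\in\mathbb R,\ Ay=\tau b\}.$$

In the satisfiable case, $V$ contains a sign vector. In the unsatisfiable case, suppose a sign vector $(y,y')$ is within $\delta\sqrt n$ of $(u,\tau\mathbf 1_n)\in V$. The last $n$ coordinates show that $|\tau-\tau_0|\le\delta$ for some $\tau_0\in\{\pm1\}$. Hence

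$$\|A(\tau_0y)-b\|\le\|A(y-u)\|+|\tau-\tau_0|\,\|b\|=O(\delta\sqrt n),$$

which forces $\delta=\Omega(1)$. So, for a constant $c>0$, we have $\|\Pi w\|^2\le(1-c)d$ for every sign vector $w$. By convexity, this holds for all $w\in[-1,1]^d$.

Take as points the columns of $\Pi$ and their negatives. They sum to zero. Consider a bipartition whose smaller part $C$ is nonempty. The points in $C$ sum to $\Pi w$ for some $w\in\{0,\pm1\}^d$ with $\|w\|^2\le|C|\le d$. The cost of this bipartition is

$$2\operatorname{tr}\Pi-\|\Pi w\|^2\Big(\frac1{|C|}+\frac1{2d-|C|}\Big)\ \ge\ 2\operatorname{tr}\Pi-1-\frac{\|\Pi w\|^2}d .$$

The trivial partition costs $2\operatorname{tr}\Pi$. Set $\Phi_0=2\operatorname{tr}\Pi-2$. The cost is always at least $\Phi_0$, and it is at least $\Phi_0+c$ in the unsatisfiable case. In the satisfiable case, a sign vector in $V$ defines a balanced bipartition of cost exactly $\Phi_0$. ∎

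*Proof of Theorem 4.4.* We use the sampling reduction of [CGKR21, GLWZ26]. Let $\Phi$ be the $2$-means objective of Lemma F.2. Feed the online algorithm $T$ independent uniform samples from its $2d$ points. The centers $C_t$ are chosen before sample $t$, so $\mathbb E\ell_t(C_t)=\mathbb E\Phi(C_t)/(2d)$.

Suppose the expected regret is at most $cT/(4d)$. Comparison with a fixed offline optimum gives

$$\mathbb E\min_t\Phi(C_t)\le\frac1T\sum_t\mathbb E\Phi(C_t)\le\min\Phi+c/2 .$$

Accept if some $C_t$ has $\Phi(C_t)<\Phi_0+c$. An unsatisfiable formula is never accepted. By Markov's inequality, a satisfiable formula is accepted with probability at least $1/2$, and repetition amplifies this probability.

Under guarantee 1, take $\varepsilon=c/(8d)$. Since $\mathrm{OPT}\le T$, the required regret bound holds for some $T=(d\,f(\varepsilon))^{O(1)}=2^{O(d^{1-\eta})}$. Under guarantee 2, it holds for some $T=2^{O(d^{1/(1+\eta)})}$. Since $d=O(\nu\,\mathrm{polylog}\,\nu)$, the total running time is $2^{o(\nu)}$ in both cases, contradicting the hypothesis. ∎
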